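# A Short Proof of the Non-identifiability of Fitness and Phylogeny

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlations among evolutionary observations can come from shared ancestry or from a shared fitness landscape. Weinstein, Amin, Frazer and Marks formalized the difficulty of separating the two: an Ornstein-Uhlenbeck process on an exchangeable phylogeny can be approximated by a latent variable model whose samples are conditionally i.i.d. Their proof relies on Sarkar's recursive embedding of trees in the hyperbolic plane and on a canonical relabeling of infinite trees. We give a proof that needs neither. Each leaf is placed by one explicit formula, the error is bounded by a geometric series, and exchangeability comes from fair coin tosses. The only theorem invoked is de Finetti's. We also show that the assumed minimum branch length forces leaves to be observed repeatedly, and prove a finite-sample version for distinct leaves without that assumption.

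## 1 Introduction

Fitness estimation methods treat the distribution of observed sequences as evidence about selection. Phylogeny shapes the same distribution, so it matters whether the two effects can be told apart. The main theoretical result of Weinstein et al. ([13], Thm. 3.3) gives a negative answer in a Gaussian setting: a model in which all correlation comes from a tree can be imitated by one in which it all comes from a random landscape.

The proof has to put the leaves of a random tree into the hyperbolic plane so that their distances are nearly preserved and their positions are exchangeable. In this article we meet both requirements with one elementary construction.

We first define the two models (Sec. 2), then state the construction and the theorem (Sec. 3). We next examine the case of distinct leaves (Sec. 4) and compare with earlier work (Sec. 5). The complete proof of the theorem is in Sec. A.1-A.3.

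## 2 Models of Phylogeny and Fitness

**Phylogenies** A phylogeny $\mathbf H$ is a rooted tree, possibly infinite, together with a sequence of observed leaves $\ell_1,\ell_2,\ldots$. As in [13], nodes have degree at most three and branches have positive length. Let $t_{jk}$ be the length of the path from $\ell_j$ to $\ell_k$. We do not require the observed leaves to be distinct, which only enlarges the class of priors covered (see Sec. 4).

**Definition 2.1** (Exchangeable prior). *A prior over phylogenies is exchangeable if $(t_{\pi(j)\pi(k)})_{j,k}$ has the same distribution as $(t_{jk})_{j,k}$ for every permutation $\pi$ of $\mathbb N$ that moves finitely many indices.*

Every prior that is exchangeable in its leaves in the sense of [13], Def. C.1, has this property.

**Ornstein-Uhlenbeck tree model (OUT)** Fix $\mu\in\mathbb R$ and $\sigma>0$. Draw $\mathbf H$ from the prior and give its root a $\text{Normal}(\mu,\sigma^2)$ value. Along a branch of length $\tau$, a value $x$ evolves to

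$$\mu+e^{-\tau/2}(x-\mu)+\sigma\sqrt{1-e^{-\tau}}\,\xi, \tag{1}$$

with an independent standard normal $\xi$ for each branch. The observation $X_j$ is the value at $\ell_j$. The following description is well known [8, 13].

**Proposition 2.2.** *Given $\mathbf H$, the observations are jointly Gaussian with mean $\mu$ and covariances $\sigma^2e^{-t_{jk}/2}$.*

**Gaussian process latent variable model (GPLVM)** Write the hyperbolic plane as $\mathbb H=\{z\in\mathbb C:\operatorname{Im}z>0\}$. Its distance $D$ is given by

$$2\sinh\frac{D(z,z')}{2}=\frac{|z-z'|}{\sqrt{\operatorname{Im}z\,\operatorname{Im}z'}}. \tag{2}$$

A hyperbolic GPLVM is specified by a scale $\lambda>0$, which sets the metric $d=D/(2\lambda)$, and a prior $\mathcal G$ over probability measures on $\mathbb H$:

$$G\sim\mathcal G,\qquad Z_j\overset{iid}{\sim}G,\qquad s\sim\text{GaussianProcess}\big(\mu,\sigma^2e^{-d(\cdot,\cdot)}\big),\qquad X_j=s(Z_j). \tag{3}$$

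Here $s$ is independent of $(G,Z)$, so given $Z$ the observations are jointly Gaussian with mean $\mu$ and covariances $\sigma^2e^{-d(Z_j,Z_k)}$. (The model is well defined because $e^{-cD}$ is a positive semidefinite kernel for every $c>0$ [5].) Given $G$ and $s$ the observations are i.i.d., like independent draws from the stationary distribution of a fitness landscape.

## 3 Non-identifiability

Following [13], we compare the models through their log distances,

$$\nu_{jk}=\log\tfrac12t_{jk},\qquad \tilde\nu_{jk}=\log d(Z_j,Z_k),$$

using the Wasserstein distance

$$\mathcal W_1(p(\nu),p(\tilde\nu))=\inf_{\text{couplings}}\mathbb E\,\sup_{j,k\in\mathbb N}|\nu_{jk}-\tilde\nu_{jk}|.$$

Two entries that both equal $\log0=-\infty$, as on the diagonal, count as differing by zero.

The construction is as follows. Take a rooted tree in which every node has at most two children, and call a node with two children a *fork*. At each fork, label one outgoing branch $+1$ and the other $-1$. For a leaf $v$ below a fork $u$, let $c_u(v)$ be the label of the branch from $u$ toward $v$. Let $\operatorname{depth}(u)$ be the distance from the root to $u$, and set

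$$y(u)=e^{-\lambda\operatorname{depth}(u)},\qquad z(v)=\sum_{\text{forks }u\text{ above }v}c_u(v)\,y(u)\;+\;\mathrm i\,y(v)\ \in\mathbb H. \tag{4}$$

In words, a lineage steps left or right at each fork, and its steps shrink exponentially with depth. The separation between two leaves is therefore governed by the first step on which they disagree.

**Proposition 3.1.** *Suppose every branch has length at least $(\log3)/\lambda$. For any choice of labels and any two leaves $v,w$ at tree distance $t$,*

$$\lambda t\le D(z(v),z(w))\le\lambda t+\log16. \tag{5}$$

Since the labels are arbitrary, we can choose them by coin tosses, which take no account of the order of the observations. This gives the theorem.

**Theorem 3.2** (Weinstein et al. [13], Thm. 3.3).

*(a) Let the prior over phylogenies be exchangeable, with all branches almost surely longer than a constant $\eta>0$. For every $\epsilon>0$ there is a hyperbolic GPLVM such that $\mathcal W_1(p(\nu),p(\tilde\nu))<\epsilon$.*

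*(b) If an OUT and a GPLVM with the same $\mu$ and $\sigma$ satisfy $\mathcal W_1(p(\nu),p(\tilde\nu))=0$, they give the same distribution to $X_{1:\infty}$. This part needs no lower bound on branch lengths.*

The proof provides the explicit scale $\lambda=3/(\eta\epsilon)$ for $\epsilon\le1$.

## 4 Distinct Leaves

This section is not used in the proof of Thm. 3.2. It explains why we allowed repeated observations, and what can be said without them.

**Proposition 4.1.** *Under the assumptions of Thm. 3.2(a), the probability that $\ell_1,\ell_2,\ldots$ are all distinct is zero.*

So if part (a) is read as requiring infinitely many distinct leaves, no prior meets its assumptions. Our proof does not exploit this. It applies equally when repeats are allowed, and then there are many examples: take any random tree with degrees at most three and branches longer than $\eta$, and draw the $\ell_j$ independently from any distribution on its leaves.

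Standard priors with distinct leaves, such as Kingman's coalescent, have arbitrarily short branches. Eqn. 4 handles these too, at every finite sample size.

**Proposition 4.2.** *Let $(t_{jk})$ be an exchangeable array. Suppose that for each $M$, almost surely, $(t_{jk})_{j,k\le M}$ gives the distances between $M$ distinct leaves of a finite tree with degrees at most three and positive branch lengths. For every $N$ and $\epsilon>0$ there is a hyperbolic GPLVM such that*

$$\text{TV}\big(p_{\rm OUT}(X_{1:N}),\,p_{\rm GPLVM}(X_{1:N})\big)<\epsilon.$$

In particular, a test based on $N$ observations that has level $\alpha$ under all hyperbolic GPLVMs has power at most $\alpha$ against any such OUT.

## 5 Related Work

**The original proof** Thm. 3.2 is due to Weinstein et al. [13], as is the plan of embedding the leaves, applying de Finetti's theorem and coupling the distances. We know of no other proof. Ours shortens theirs in three places.

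1. *Geometry.* They use the recursive algorithm of Sarkar [12], with its cone separation analysis, and go into the proof of its distortion theorem to cover infinite trees. We use Eqn. 4 and sum a geometric series, which works the same way for finite and infinite trees.
2. *Exchangeability.* They choose a canonical representative of each unlabeled tree, apply a uniformly random permutation of $\mathbb N$, and check the distortion bounds again. That step needs repair, since the image of $1$ under such a permutation would be uniform on $\mathbb N$. Our embedding is exchangeable as constructed, so the step disappears.
3. *Covariance.* They derive Prop. 2.2 from a matrix factorization and a telescoping sum. We condition on a common ancestor.

**Trees in hyperbolic space** Eqn. 4 adapts the classical picture of a tree suspended over a Cantor set, with height decaying exponentially in depth. The general form of this picture is the hyperbolic cone construction of Bonk and Schramm [2], and we claim no novelty for it. Burger, Iozzi and Monod [3] and Putinar and Vishwakarma [11] give explicit embeddings with bounded additive error. Their dimension grows with the tree, whereas Thm. 3.2 concerns the plane.

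**Exchangeability** Setting aside samples to serve as a frame of reference is a standard device (see Aldous [1]), as is ordering siblings at random. Forman, Haulk and Pitman [6] and Gufler [7] represent exchangeable hierarchies and ultrametrics by sampling from random trees; we do not need these representations. Prop. 4.2 uses the comparison between sampling with and without replacement from Diaconis and Freedman [4].

## 6 Discussion

The non-identifiability theorem comes down to a match between two formulas. The distance between two leaves is the sum of their depths minus twice the depth of their common ancestor. After taking logarithms, Eqn. 2 has the same form, with heights recording the depths of the leaves and Euclidean separation recording the depth of the ancestor.

As in [13], the approximation requires the scale $\lambda$ to grow as the error shrinks. In Prop. 4.2 the GPLVM also depends on $N$. Neither result rules out distinguishing a phylogenetic model from a narrower class of fitness models fixed in advance.

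## A Proofs

### A.1 Proof of Proposition 2.2

*Proof.* Fix $\mathbf H$. The node values are affine functions of independent Gaussians, so they are jointly Gaussian. Eqn. 1 preserves $\text{Normal}(\mu,\sigma^2)$, so each has that distribution. Let $Y$ be the value at the most recent common ancestor of $\ell_j$ and $\ell_k$, which lies at distances $\tau$ and $\tau'$ from them. Given $Y$, the variables $X_j-\mu$ and $X_k-\mu$ are independent, with means $e^{-\tau/2}(Y-\mu)$ and $e^{-\tau'/2}(Y-\mu)$. Their covariance is therefore $\sigma^2e^{-(\tau+\tau')/2}=\sigma^2e^{-t_{jk}/2}$. □

### A.2 Proof of Proposition 3.1

*Proof.* The case $v=w$ is trivial. Otherwise, let the fork $a$ be their most recent common ancestor. In $z(v)-z(w)$, the terms from forks above $a$ cancel, and $a$ contributes $\pm2y(a)$.

Along each branch, $y$ shrinks by a factor of at least three. The remaining terms of $z(v)$, including $\mathrm i\,y(v)$, thus have total modulus at most $y(a)(\frac13+\frac19+\cdots)=\frac12y(a)$. The same holds for $w$, so

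$$y(a)\le|z(v)-z(w)|\le3y(a).$$

Divide by $\sqrt{y(v)y(w)}=y(a)e^{-\lambda t/2}$. Writing $D=D(z(v),z(w))$, Eqn. 2 gives

$$e^{\lambda t/2}\le e^{D/2}-e^{-D/2}\le3e^{\lambda t/2}.$$

Since $0<e^{-D/2}\le1\le e^{\lambda t/2}$, we have $e^{\lambda t/2}\le e^{D/2}\le4e^{\lambda t/2}$. Taking logarithms gives Eqn. 5. □

### A.3 Proof of Theorem 3.2

We use de Finetti's theorem in the following form ([9], Thm. 11.10). If the distribution of an infinite random sequence in a Polish space is invariant under finite permutations, then there is a random probability measure $G$ such that, given $G$, the terms are i.i.d. from $G$.

*Proof of (a).* Outline: We spend the first observation on choosing a root and embed the others with random labels. De Finetti's theorem turns the result into a GPLVM, and Prop. 3.1 bounds its error.

We may assume $\epsilon\le1$. Set $\lambda=3/(\eta\epsilon)$. Re-root $\mathbf H$ at a new node on the branch ending in $\ell_1$, at distance $\eta/2$ from $\ell_1$, and keep only the paths from this root to the observed leaves. No $t_{jk}$ changes. Every node now has at most two children, and every branch has length at least $\eta/2\ge(\log3)/\lambda$. At each fork, toss an independent fair coin to decide which branch is labeled $+1$, and define

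$$Z_j=z(\ell_{j+1}),\qquad j=1,2,\ldots.$$

Reordering $\ell_2,\ell_3,\ldots$ changes neither the root, the forks nor the distribution of the labels, so its only effect is to reorder the $Z_j$. A finite reordering also preserves the distribution of $(t_{jk})$, which is all the construction depends on (see the note below). Hence $Z_1,Z_2,\ldots$ is exchangeable. By de Finetti's theorem it is i.i.d. given some random measure $G$. Take $\mathcal G$ in Eqn. 3 to be the distribution of $G$.

Now let $\nu'_{jk}=\log\frac12t_{j+1,k+1}$. For each $n$, some finite permutation sends $(1,\ldots,n)$ to $(2,\ldots,n+1)$, so $\nu'$ has distribution $p(\nu)$. Thus $(\nu',\tilde\nu)$ is a coupling of $p(\nu)$ and $p(\tilde\nu)$. If $\ell_{j+1}=\ell_{k+1}$, both $(j,k)$ entries are $-\infty$. Otherwise $t_{j+1,k+1}>\eta$, and Prop. 3.1 gives

$$0\le\tilde\nu_{jk}-\nu'_{jk}=\log\frac{D(Z_j,Z_k)}{\lambda\,t_{j+1,k+1}}\le\log\Big(1+\frac{\log16}{\lambda\eta}\Big)\le\frac{\log16}{3}\,\epsilon.$$

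This holds almost surely for all pairs at once. Since $\log16<3$, we conclude that $\mathcal W_1(p(\nu),p(\tilde\nu))<\epsilon$. □

N.b. the construction can be read off measurably from the array $(t_{jk})$. The leaf $\ell_j$ has depth $\delta_j=|t_{1j}-\eta/2|$, and the most recent common ancestor of $\ell_j$ and $\ell_k$ has depth $a_{jk}=(\delta_j+\delta_k-t_{jk})/2$. The forks are these ancestors for pairs with $t_{jk}>0$. The path to $\ell_m$ passes through such a fork exactly when $a_{jm}\ge a_{jk}$, and follows the same branch as $\ell_j$ exactly when $a_{jm}>a_{jk}$. Each coin can be indexed by the first pair representing its fork, in a fixed enumeration of $\mathbb N^2$.

*Proof of (b).* Let $g(x)=\exp(-e^x)$, with $g(-\infty)=1$. By Prop. 2.2 and Eqn. 3, both models are conditionally Gaussian with mean $\mu$, with covariances $\sigma^2g(\nu_{jk})$ and $\sigma^2g(\tilde\nu_{jk})$ respectively. For $\theta\in\mathbb R^N$, the conditional characteristic function of $X_{1:N}$ under the OUT is

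$$\exp\Big(\mathrm i\mu\sum_j\theta_j-\frac{\sigma^2}{2}\sum_{j,k}\theta_j\theta_k\,g(\nu_{jk})\Big),$$

and likewise for the GPLVM with $\tilde\nu$. Both quadratic forms are nonnegative. The function $g$ is 1-Lipschitz, and so is $e^{-x}$ on $[0,\infty)$. Averaging over a coupling and taking the infimum gives

$$\big|\mathbb E_{\rm OUT}\,e^{\mathrm i\theta\cdot X_{1:N}}-\mathbb E_{\rm GPLVM}\,e^{\mathrm i\theta\cdot X_{1:N}}\big|\le\frac{\sigma^2}{2}\|\theta\|_1^2\;\mathcal W_1(p(\nu),p(\tilde\nu))=0.$$

So all finite-dimensional distributions agree, and these determine the distribution of $X_{1:\infty}$. □

### A.4 Proof of Proposition 4.1

*Proof.* Let $E$ be the event that $t_{jk}>0$ for all $j\ne k$. It is invariant under permutations. Fix $R>0$. Since degrees are at most three and branches are longer than $\eta$, at most $3^{R/\eta+1}$ nodes lie within distance $R$ of $\ell_1$. By exchangeability, for every $n$,

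$$n\,\mathbb P(E,\ t_{12}\le R)=\mathbb E\big[\mathbf 1_E\cdot\#\{2\le j\le n+1:t_{1j}\le R\}\big]\le3^{R/\eta+1}.$$

Hence $\mathbb P(E,\ t_{12}\le R)=0$. Letting $R\to\infty$ gives $\mathbb P(E)=0$. □

### A.5 Proof of Proposition 4.2

*Proof.* Choose $M>\max(N,N^2/\epsilon)$. Take the tree spanned by the first $M$ leaves, suppress nodes of degree two, and root it at the midpoint of the branch ending in $\ell_1$. Label its forks by coin tosses. For each $\lambda>0$, let $G$ be the empirical distribution of $z(\ell_1),\ldots,z(\ell_M)$. This random measure defines a GPLVM with scale $\lambda$. Its latent variables can be written as $Z_j=z(\ell_{I_j})$, where the $I_j$ are i.i.d. uniform on $\{1,\ldots,M\}$ and independent of the tree and labels.

Let $A$ be the event that $I_1,\ldots,I_N$ are distinct. A union bound gives $\mathbb P(A^c)\le N^2/M<\epsilon$.

Fix the tree, the labels and indices in $A$. The tree is finite, so Prop. 3.1 applies for all large $\lambda$, and as $\lambda\to\infty$,

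$$\sigma^2e^{-d(Z_j,Z_k)}\to\sigma^2e^{-t_{I_jI_k}/2}\qquad(j,k\le N).$$

By Prop. 2.2, the limit is the OUT covariance matrix of $N$ distinct leaves. It is nonsingular, because each leaf receives independent noise of positive variance on its terminal branch. The corresponding Gaussian densities therefore converge pointwise. Pointwise convergence of probability densities to a probability density implies convergence in total variation [10].

Now average over the tree, labels and indices. By bounded convergence, $p_{\rm GPLVM}(X_{1:N}\mid A)$ converges in total variation to $p_{\rm OUT}(X_{I_1},\ldots,X_{I_N}\mid A)$, which equals $p_{\rm OUT}(X_{1:N})$ by exchangeability. Thus

$$\limsup_{\lambda\to\infty}\text{TV}\big(p_{\rm OUT}(X_{1:N}),\,p_{\rm GPLVM}(X_{1:N})\big)\le\mathbb P(A^c)<\epsilon,$$

and any sufficiently large $\lambda$ gives the required GPLVM. □
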